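# Deciding the Sign of the Adaptation Gap Through the Reachable Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalal, Deb and Salekin (2026) give a sufficient condition under which small adapter updates must increase the loss gap between two subgroups. Their theorem needs exactly matched gradients and covers only horizontal updates, those orthogonal to the kernel of the adapter Jacobian. Optimizers obey no such restriction. When does *every* small update increase the gap by a quadratic margin? We give a necessary and sufficient condition for all adapters built from matrix products, including LoRA, rsLoRA, PiSSA, DoRA and VeRA. It holds at every parameter point and for any number of factors. The main step is to determine the *reachable cone*, the set of limiting directions in which small changes of the factors can move their product. This cone is cut out by one rank inequality per inner layer. It can be strictly larger than the Jacobian range and strictly smaller than the tangent cone of the bounded-rank matrices. Minimizing one quadratic form over it gives the exact growth constant. The accompanying inequality holds in an explicit neighborhood and without gradient matching. We also bound the whole Hessian–Fisher defect in terms of the subgroups' excess risks, which gives a Fisher certificate for unrestricted updates.

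## 1 Introduction

A factorized adapter can move a model in directions that its Jacobian does not show. If the factors of a LoRA update $BA$ are rank deficient, an arbitrarily small step can leave $BA$ fixed and yet change the directions available to the next step. A local guarantee about subgroup losses applies to training only if it accounts for these directions.

Jalal, Deb and Salekin [1] study the signed gap $\Delta_{ab}=L_a-L_b$ between two subgroup losses as a function of the adapter parameters $\phi$. Let $g_a,g_b$ be the subgroup gradients, $C_{ab}$ the Hessian of the gap, and $\mathcal H_\phi$ the orthogonal complement of the kernel of the adapter Jacobian. Their main theorem [1, Theorem 1] assumes

$$
g_a=g_b\qquad\text{and}\qquad C_{ab}\text{ is positive definite on }\mathcal H_\phi. \tag{H}
$$

Let $\rho_{\min}$ be the least eigenvalue on $\mathcal H_\phi$, and let $M$ bound the third derivatives. The conclusion is that updates $\delta\in\mathcal H_\phi$ inside the ball of smoothness with $\|\delta\|\le 3\rho_{\min}/(4M)$ raise the gap by at least $\frac14\rho_{\min}\|\delta\|^2$.

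The authors point out three limits. At the usual initialization $B=0$, a non-horizontal update can lower the gap although (H) holds. Exact gradient matching is required. Finally, their Fisher certificate contains a defect term whose model-curvature part, and whose additional DoRA part, they leave unbounded.

This paper addresses these limits by answering one question: *under exactly what condition does every small update raise the gap in proportion to the squared change of the adapter's product?* Our contributions:

- **We determine the directions an adapter can reach.** For a product of any number of matrices, at any point, they form an explicit determinantal cone (Theorem 1).
- **We obtain an exact criterion for all updates.** Theorem 2 gives a necessary and sufficient condition, the optimal growth constant and an explicit neighborhood. When the gradients do not match, it bounds how far the gap can fall. It contains [1, Theorem 1] as a special case.
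- **We find where the horizontal test is enough.** Corollary 1 identifies the points at which (H) controls all updates. At $B=0$ it supplies the one missing condition.
- **We bound the entire defect.** Theorem 3 controls it by the square roots of the excess risks, for DoRA as well as LoRA.

**Takeaways.** When all factors have full rank, horizontal projection is unnecessary. At the standard LoRA initialization, the gradients must match in weight space. At more degenerate points, the gradients, Hessians and Fishers in adapter coordinates cannot decide the question, and the cone is needed.

## 2 Related work

**Adapter geometry and subgroups.** The question, the separation of sign from size, and the decomposition of curvature into a Fisher difference and a defect come from [1]. Li et al. [2] study the images and Jacobian ranges of adapters at initialization. They show that zero-initialized LoRA sits at the apex of a cone of which its Jacobian sees only a part. We determine the part that small finite updates reach.

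**Factorized and rank-constrained problems.** For full-rank factors, the second-order theory agrees with that of the fixed-rank manifold [3, 4, 5]. The qualitative full-rank case of our criterion is therefore essentially known, and the correction term in our quadratic form is the usual one in the Riemannian Hessian [3]. The tangent cone of the bounded-rank variety is described in [6]. Yang, Gao and Yuan [7] derive second-order conditions on that variety and prove that checking them is NP-hard.

These conditions do not settle the factorized problem at singular points. For low-rank factorizations, local minima in $(A,B)$ map to local minima on the variety, for all objectives, only if $\operatorname{rank}A=\operatorname{rank}B=\operatorname{rank}BA$ (Levin, Kileel and Boumal [8, Proposition 2.8]; see also [9]). The standard LoRA initialization violates this equality. Ding [10] characterizes quadratic growth in the different setting of symmetric factorizations of semidefinite programs.

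**Deep products.** Following Laurent and von Brecht [11], Trager, Kohn and Bruna [4, Proposition 9] show that a rank-deficient critical point with nonzero weight gradient is a saddle. Our slope condition is their condition, and Lemma 3 reproves their result in the form we need. What remains is the case of zero weight gradient and a nonconvex objective, such as a difference of two losses. To our knowledge, neither the cone nor the resulting criterion was known at general singular points.

**Borrowed tools.** We use the interval decomposition of a chain of linear maps [12] and the reduction of a matrix to a partial permutation, familiar from matrix Schubert varieties [13]. Rank conditions on corners and their successive truncation also occur for time-varying linear systems [14]. Bounding the Hessian–Fisher difference through residuals or divergences is an idea found in [15, 16].

## 3 Reachable-cone geometry of the subgroup gap

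We first identify the reachable directions (Section 3.1), then state the main theorem (Section 3.2), and then compare it with the horizontal test (Section 3.3). Appendix A contains the proofs.

### 3.1 Setup and the reachable cone

Norms without a subscript are Euclidean or Frobenius. We write $\|\cdot\|_2$ for the operator norm and $A^+$ for the pseudoinverse. A maximum over no indices is $0$.

**Product adapters.** A *block* is a product $X=W_d\cdots W_1$ of $d\ge2$ trainable matrices $W_l\in\mathbb R^{n_l\times n_{l-1}}$. It is *full* if $\operatorname{rank}X=\min_{0\le l\le d}n_l$ and *deficient* otherwise. The parameter $\phi$ consists of the factors of finitely many blocks and a vector $u$ of further parameters. Blocks may have different depths and widths, and they share no factors. The model weights are

$$
T(\phi)=G(z),\qquad z=\Pi(\phi)=(X_1,\dots,X_m,u),
$$

with $G$ smooth.

For LoRA, rsLoRA and PiSSA, each block is $X=BA$ and $G$ is affine and injective. For DoRA, $u$ contains the magnitudes and $G$ performs the normalization. VeRA has $X=vw^\top$, because $\operatorname{diag}(v)B_0\operatorname{diag}(w)A_0=(B_0\odot vw^\top)A_0$ for its frozen matrices $A_0,B_0$.

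Fix $\phi$ and let $J$ be the Jacobian of $\Pi$ there. An update $\delta$ produces the displacement and gap change

$$
D(\delta)=\Pi(\phi+\delta)-\Pi(\phi),\qquad \Gamma(\delta)=\Delta_{ab}(\phi+\delta)-\Delta_{ab}(\phi).
$$

**The cone.** Cut a block at layer $l$, writing $X=B_lA_l$ with $A_l=W_l\cdots W_1$ and $B_l=W_d\cdots W_{l+1}$. Empty products are identities. Let $P_l$ and $Q_l$ be the orthogonal projectors onto $(\operatorname{col}B_l)^\perp$ and $\ker A_l$. The slack in Sylvester's rank inequality is

$$
q_l=n_l-\operatorname{rank}A_l-\operatorname{rank}B_l+\operatorname{rank}X\ \ge 0.
$$

The cone of the block is

$$
\{D\in\mathbb R^{n_d\times n_0}:\ \operatorname{rank}(P_lDQ_l)\le q_l\ \text{ for }1\le l\le d-1\}. \tag{1}
$$

The *reachable cone* $\mathcal K$ is the Cartesian product of these cones with the whole $u$-space. It is closed and invariant under multiplication by real scalars.

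**Size of an update.** With primes denoting values at $\phi+\delta$, set

$$
\omega(\delta)=\max_{\text{blocks}}\ \sum_{l=1}^{d-1}\Big(\|A_l^+\|_2\|A_l'-A_l\|_2+\|B_l^+\|_2\|B_l'-B_l\|_2\Big).
$$

Always $\omega(\delta)=O(\|\delta\|)$ as $\delta\to0$. For two-factor blocks, $\omega(\delta)\le\sqrt2\,\|\delta\|/\sigma$, where $\sigma$ is the smallest nonzero singular value of any factor. Zero singular values play no role.

**Theorem 1 (Reachable directions).** *At every $\phi$:*

*(i) If $\omega(\delta)\le\frac12$, then $\operatorname{dist}(D(\delta),\mathcal K)\le2\omega(\delta)\|D(\delta)\|$.*

*(ii) For each $D\in\mathcal K$ there are updates $\delta_t\to0$ with $D(\delta_t)=tD+o(t)$ as $t\downarrow0$.*

*(iii) $\operatorname{range}J\subseteq\mathcal K$. Equality holds on each block that is full or has all $q_l=0$. On a full block both sets equal $\{D:P_XDQ_X=0\}$, where $P_X=I-XX^+$ and $Q_X=I-X^+X$.*

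Thus the unit vectors of $\mathcal K$ are exactly the limits of $D(\delta)/\|D(\delta)\|$ along sequences $\delta\to0$. The updates in (ii) can be much longer than $t$, which is why the Jacobian misses them.

**Assumption A1 (smoothness).** As a function of the product coordinates, each subgroup loss is $C^3$ on the closed ball of radius $\varepsilon_0$ about $z$, with third derivative bounded by $M$. This is the assumption of [1], placed on $z$ instead of $\phi$.

**Slope and curvature.** Write $\Delta_{ab}=f\circ\Pi$ and $N=\nabla f(z)$. On each full block $k$ put $N_k^\perp=P_{X_k}N_kQ_{X_k}$. Let $N^\perp$ vanish on the deficient blocks and on $u$. Define

$$
e=N-N^\perp,\qquad 
\mathcal C(D)=\nabla^2f(z)[D,D]+2\sum_{k\text{ full}}\langle N_k^\perp,\,D_kX_k^+D_k\rangle .
$$

So $e=0$ asks for the subgroup gradients to agree along the Jacobian range on full blocks, and to agree entirely on the other coordinates. Let $\nu=\max_{k\text{ full}}\|N_k^\perp\|_2\|X_k^+\|_2$.

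**Proposition 1 (Expansion in the displacement).** *Under A1, if $\omega(\delta)\le\frac12$ and $D=D(\delta)$ satisfies $\|D\|\le\varepsilon_0$, then*

$$
\Big|\Gamma(\delta)-\langle e,D\rangle-\tfrac12\mathcal C(D)\Big|\le\Big(2\nu\,\omega(\delta)+\tfrac M3\|D\|\Big)\|D\|^2 .
$$

The remainder is $o(\|D\|^2)$ even when $D$ is far smaller than $\delta$. A Taylor remainder of order $\|\delta\|^3$ does not have this property.

### 3.2 Sign and size for every update

Say that the gap has a **forced increase** at $\phi$ if there are $c,\varepsilon>0$ such that

$$
\Gamma(\delta)\ge c\,\|D(\delta)\|^2\qquad\text{for all }\|\delta\|\le\varepsilon .
$$

Growth must be measured against $D(\delta)$, because some nonzero updates leave the model unchanged. For small horizontal updates, $\|D(\delta)\|$ and $\|\delta\|$ are comparable. Put

$$
\mu_-=\min_{D\in\mathcal K,\ \|D\|=1}\mathcal C(D),\qquad 
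\mu_+=\max_{D\in\mathcal K,\ \|D\|=1}\mathcal C(D),\qquad 
\Lambda=\|\mathcal C\|_2+\nu,
$$

where $\|\mathcal C\|_2=\max_{\|D\|=1}|\mathcal C(D)|$.

**Theorem 2 (Forced increase for unrestricted updates).** *Assume A1. The gap has a forced increase at $\phi$ if and only if*

$$
e=0\qquad\text{and}\qquad\mu_->0 .
$$

*More precisely, with $D=D(\delta)$:*

*(i) Bounds. Suppose $\omega(\delta)\le\frac12$ and $\|D\|\le\varepsilon_0$, and let $E=2\Lambda\omega(\delta)+\frac M3\|D\|$. Then*

$$
\big(\tfrac12\mu_--E\big)\|D\|^2\ \le\ \Gamma(\delta)-\langle e,D\rangle\ \le\ \big(\tfrac12\mu_++E\big)\|D\|^2 .
$$

*(ii) Explicit neighborhood. Suppose $\mu_->0$, with $e$ arbitrary. If $\omega(\delta)\le\mu_-/(16\Lambda)$ and $\|D\|\le\min\{\varepsilon_0,\,3\mu_-/(8M)\}$, then*

$$
\Gamma(\delta)\ \ge\ \langle e,D\rangle+\tfrac14\mu_-\|D\|^2\ \ge\ -\frac{\|e\|^2}{\mu_-}.
$$

*(iii) Exact constants. As $\delta\to0$ with $D\ne0$, the lower and upper limits of $2\Gamma(\delta)/\|D\|^2$ are $\mu_-$ and $\mu_+$ if $e=0$. They are $-\infty$ and $+\infty$ if $e\ne0$.*

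A bound with $M$ in the denominator is read as $+\infty$ when $M=0$. The theorem places no restriction on the direction of $\delta$, so it applies to every iterate of any optimizer that stays in the neighborhood. If $\Delta_{ab}(\phi)\ge0$, a forced increase also widens the absolute gap. Unlike $\rho_{\min}$, the numbers $\mu_\pm$ are unchanged by $(B,A)\mapsto(BS,S^{-1}A)$.

To recover [1, Theorem 1] for an arbitrary smooth adapter $T$, take no blocks and let $G(u)=T(\phi+u)$ for $u\in\mathcal H_\phi$. Then $\omega=0$ and $\mu_-=\rho_{\min}$, and part (i) gives that theorem with the same constants.

**Remark (The constants in (ii)).** Take $B=0\in\mathbb R$, $A=(1,0)$ and $f(w)=\frac\mu2w_1^2-Kw_1w_2$ with $0<\mu\le K$. Then $e=0$, $M=0$, $\mu_-=\mu$ and $\Lambda\le2K$. Moving to $B'=b\neq0$ and $A'=(1,\omega)$ changes the gap by $b^2(\mu/2-K\omega)$. This is negative for every $\omega>\mu_-/\Lambda$, so the bound on $\omega$ is sharp up to the factor $16$. The scalar example $f(u)=eu+\frac\mu2u^2$ shows that $\|e\|^2/\mu_-$ is sharp up to the factor $2$.

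*Takeaway.* Once $e=0$, the sign is governed by $\mu_-$ and the worst-case size by $\max(|\mu_-|,|\mu_+|)$. When $\mu_->0$, a slope mismatch permits only a reduction that is quadratic in the mismatch.

### 3.3 What the horizontal test can decide

In this subsection, assume that the derivative of $G$ at $z$ is injective on $\operatorname{range}J$, so that $\mathcal H_\phi=(\ker J)^\perp$. This is automatic for LoRA, rsLoRA and PiSSA.

**Corollary 1 (Exact reach of the horizontal test).** *Assume A1.*

*(i) A forced increase implies (H).*

*(ii) Suppose every deficient block has all $q_l=0$. Then a forced increase holds if and only if (H) holds and $N_k=0$ on every deficient block.*

*(iii) At a given $\phi$, (H) implies a forced increase for every smooth $f$ if and only if every deficient block has a surjective Jacobian.*

Table 1 spells out the criterion for one LoRA block. The counterexample of [1] at $B=0$ has weight gradient $(0,-1)$, so it violates the slope condition in the second row.

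**Table 1.** The criterion for one block $X=BA$ of inner width $r\le\min(d_{\rm in},d_{\rm out})$.

| Point | Slope condition | $\mathcal C$ must be positive on the nonzero elements of |
|---|---|---|
| $\operatorname{rank}BA=r$ | $g_a=g_b$ | $\operatorname{range}J$ |
| $B=0$, $\operatorname{rank}A=r$ | $\nabla f(X)=0$ | $\operatorname{range}J$ |
| $A=0$, $B=0$ | $\nabla f(X)=0$ | $\{D:\operatorname{rank}D\le r\}$ |
| any deficient pair | $\nabla f(X)=0$ | $\operatorname{range}J+\{D:\operatorname{rank}D\le q_1\}$ |

**Example (Neither earlier test is exact).** Take a $3\times3$ block with $r=2$ at

$$
B=0,\qquad A=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix}.
$$

Consider unit-variance Gaussian regression with prediction $\langle x,BA\rangle$ and an independent standard normal label. In group $a$, the entries of $x$ are independent standard normals. In group $b$, $x=\sqrt\alpha\,\zeta\operatorname{diag}(0,1,1)$ with $\zeta$ standard normal and $\alpha\ge0$. Both weight gradients and both defects vanish, and

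$$
2f(D)=\mathcal C(D)=\|D\|^2-\alpha(D_{22}+D_{33})^2 .
$$

The minimum of $\mathcal C$ over unit matrices depends on the set used:

- On $\operatorname{range}J$ the last two columns vanish, and the minimum is $1$.
- On $\mathcal K$ the last two columns have rank at most $q_1=1$. A square matrix of rank one has absolute trace at most its Frobenius norm, so the minimum is $1-\alpha$, attained at $\operatorname{diag}(0,1,0)$.
- On the matrices of rank at most $2$, the minimum is $1-2\alpha$, attained at $\operatorname{diag}(0,1,1)/\sqrt2$.

For $\alpha=2$, (H) holds, yet arbitrarily small updates lower the gap. For $\alpha=\frac34$, the gap has a forced increase, although $X=0$ is not a local minimum of $f$ among matrices of rank at most $2$. The subgroup gradients, Hessians and Fishers in the coordinates $\phi$ do not depend on $\alpha$, so no test based only on them can distinguish these cases.

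## 4 From the cone to a Fisher certificate

Let $h(z;x)$ be the network output. Suppose the loss is softmax cross-entropy or the unit-variance Gaussian negative log-likelihood, and that two derivatives may be taken under the expectation.

For $c\in\{a,b\}$, let $F_c$ be the model-expected Fisher of group $c$ in the coordinates $z$. Let $\epsilon_c$ be the excess of $L_c(\phi)$ over its infimum among all measurable predictors. Assume that the constants

$$
\lambda_c^2=\sup_{\|D\|=1}\mathbb E_c\|\nabla h[D]\|^2,\qquad 
\kappa_c^2=\sup_{\|D\|=1}\mathbb E_c\|\nabla^2h[D,D]\|^2
$$

are finite. These derivatives are taken in $z$, so $\kappa_c$ includes DoRA's normalization. With $\chi=\max_{k\text{ full}}\|X_k^+\|_2$, define

$$
\gamma=\min_{D\in\mathcal K,\ \|D\|=1}(F_a-F_b)[D,D],\qquad
s=\sum_c\lambda_c\sqrt{2\epsilon_c},\qquad
\eta=2\chi s+\sum_c\kappa_c\sqrt{2\epsilon_c}.
$$

**Theorem 3 (Fisher certificate with a bounded defect).** *Under these assumptions and A1,*

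$$
\|e\|\le s\qquad\text{and}\qquad|\mu_--\gamma|\le\eta .
$$

*If $\gamma>\eta$, every update in the neighborhood of Theorem 2(ii) satisfies*

$$
\Gamma(\delta)\ \ge\ \tfrac14(\gamma-\eta)\|D\|^2-\|e\|\,\|D\|\ \ge\ -\frac{s^2}{\gamma-\eta}.
$$

*If $\epsilon_a=\epsilon_b=0$, a forced increase holds if and only if $\gamma>0$.*

**Computation.** When $\mathcal K=\operatorname{range}J$, both $\mu_-$ and $\gamma$ are least eigenvalues of symmetric forms on a subspace. This covers full-rank factors and the standard initialization. The general case inherits known hardness. At the origin with $r=1$, computing $\mu_-$ means minimizing a biquadratic form over two spheres, which is NP-hard [17]; see also [7].

## 5 Discussion and conclusion

Whether all small updates raise a subgroup gap by a quadratic margin is decided by a slope vector and by one quadratic form on the reachable cone. The cone depends on the factors as well as on their product. This is why an analysis of the Jacobian can miss directions that lower the gap, while an analysis of the bounded-rank variety can count directions that no small update reaches.

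**Scope and open questions.** If $e=0$ and $\mu_-=0$, there is no quadratic margin, but we do not decide the sign of the gap change. The functions $f(z+D)=\pm\|D\|^4$ show that both signs occur. Growth is measured in the product coordinates, which for DoRA precede normalization, so it can be a stronger requirement than growth in the deployed weights. The results are local and concern surrogate losses. We report no experiments and do not claim that the hypotheses hold for any particular trained network.

## Appendix A. Auxiliary results and proofs

The blocks vary independently, and squared distances add over blocks. It therefore suffices to prove Theorem 1 for one block.

### A.1 Small displacements lie near the cone

**Lemma 1 (One cut).** *Fix an inner layer and write $A,B,P,Q,q,n$ for $A_l,B_l,P_l,Q_l,q_l,n_l$. Let $D=(B+V)(A+U)-BA$, and suppose*

$$
\omega_l:=\|A^+\|_2\|U\|_2+\|B^+\|_2\|V\|_2\le\tfrac12 .
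$$

*Then some $\widehat D$ satisfies $\operatorname{rank}(P\widehat DQ)\le q$ and $\|\widehat D-D\|\le2\omega_l\|D\|$. If $X=BA$ has rank $n$, this $\widehat D$ also satisfies*

$$
PDQ=PDX^+\widehat DQ. \tag{2}
$$

*Proof.* Let $\pi_1$ and $\pi_2$ be the orthogonal projectors onto $\operatorname{col}A$ and $(\operatorname{col}A+\ker B)^\perp$, and let $\pi_3=I-\pi_1-\pi_2$. Since $\dim(\operatorname{col}A\cap\ker B)=\operatorname{rank}A-\operatorname{rank}BA$,

$$
\operatorname{rank}\pi_3=\dim(\operatorname{col}A+\ker B)-\operatorname{rank}A=q .
$$

Put $Y=A^+U$ and $Z=V\pi_2B^+$. Then $AY=\pi_1U$. Also $ZB=V\pi_2$, because $\pi_2$ vanishes on $\ker B$. Hence

$$
D=VA+BU+VU=VA(I+Y)+(I+Z)BU+V\pi_3U .
$$

Since $\|Y\|_2+\|Z\|_2\le\omega_l\le\frac12$, we may define

$$
\begin{aligned}
\widehat D&=(I+Z)^{-1}D(I+Y)^{-1}\\
&=(I+Z)^{-1}VA+BU(I+Y)^{-1}+(I+Z)^{-1}V\pi_3U(I+Y)^{-1}.
\end{aligned}
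$$

As $AQ=0$ and $PB=0$, only the last term contributes to $P\widehat DQ$. Its rank is at most $q$. The Neumann series gives

$$
\|\widehat D-D\|\le\Big(\frac1{(1-\|Y\|_2)(1-\|Z\|_2)}-1\Big)\|D\|\le\frac{\omega_l}{1-\omega_l}\|D\|\le2\omega_l\|D\| .
$$

Now suppose $\operatorname{rank}X=n$. Then $\pi_1=I$, $Z=0$, $B^+B=I$ and $X^+=A^+B^+$. Thus $PD=PVA(I+Y)$ and $\widehat DQ=BU(I+Y)^{-1}Q$, and

$$
PDX^+\widehat DQ=PVA(I+Y)Y(I+Y)^{-1}Q=PVAYQ=PDQ.\qquad\square
$$

**Lemma 2 (Combining the cuts).** *Let $\mathcal K^{(l)}=\{D:\operatorname{rank}(P_lDQ_l)\le q_l\}$. Then*

$$
\operatorname{dist}(D,\mathcal K)\le\sum_{l=1}^{d-1}\operatorname{dist}(D,\mathcal K^{(l)}).
$$

*Proof.* Call $P_lDQ_l$ the $l$-th corner of $D$. Let $\Theta$ be the part of its singular value decomposition beyond the $q_l$ largest singular values. By the Eckart–Young theorem, $D-\Theta$ is a nearest point of $\mathcal K^{(l)}$.

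Let $R$ and $S$ be the orthogonal projectors onto the column and row spaces of $\Theta$. Their ranges lie in those of $P_l$ and $Q_l$, respectively, and $\Theta=RDQ_l=P_lDS$. As $i$ grows, the range of $P_i$ shrinks and that of $Q_i$ grows. Therefore

$$
P_i(D-\Theta)Q_i=
\begin{cases}
(I-R)\,P_iDQ_i,& i\le l,\\
P_iDQ_i\,(I-S),& i\ge l .
\end{cases}
$$

So truncating one corner increases no singular value of any corner. Truncate corners $1,\dots,d-1$ in turn. Each step preserves the rank conditions already achieved, and step $l$ has norm at most the distance from the original $D$ to $\mathcal K^{(l)}$. $\square$

*Proof of Theorem 1(i).* Apply Lemma 1 at each inner layer with $U=A_l'-A_l$ and $V=B_l'-B_l$. Then apply Lemma 2. $\square$

### A.2 Every direction of the cone is reached

*Proof of Theorem 1(ii).* Let $D$ satisfy (1). We split $D$ into rank-one terms and carry each through coordinates that the product does not use. We then choose scales that make interference between the terms negligible.

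**Step 1: rank-one terms.** The spaces $\ker A_l$ increase with $l$, as do the spaces $\operatorname{col}B_l$. Choose ordered bases of $\mathbb R^{n_0}$ and $\mathbb R^{n_d}$ in which each of these spaces is spanned by an initial segment. Three operations on the matrix of $D$ correspond to basis changes that keep this property: rescaling, adding a multiple of a column to a later column, and adding a multiple of a row to an earlier row.

Process the columns from left to right. In each nonzero column, pivot on the lowest nonzero entry, clear its row to the right, and then clear its column above. After rescaling, the result is a partial permutation matrix. Thus

$$
D=\sum_p y_p\xi_p ,
$$

where the $y_p$ are distinct basis vectors of $\mathbb R^{n_d}$ and the $\xi_p$ are the coordinate functionals of distinct basis vectors $x_p$ of $\mathbb R^{n_0}$.

Let $i_p$ be the largest $l\le d-1$ with $A_lx_p\ne0$. Let $j_p$ be the least $l>i_p$ with $y_p\in\operatorname{col}B_l$. Then $0\le i_p<j_p\le d$. Call $p$ *active at $l$* if $i_p<l<j_p$.

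The rank of $P_lDQ_l$ is that of the induced map $\ker A_l\to\mathbb R^{n_d}/\operatorname{col}B_l$. In our bases it equals the number of terms active at $l$. By (1), at most $q_l$ terms are active at $l$.

**Step 2: idle coordinates.** We use the interval decomposition, which is the type A case of Gabriel's theorem [12]. It states that the spaces $\mathbb R^{n_0},\dots,\mathbb R^{n_d}$ have bases in which each $W_l$ sends every basis vector to a basis vector or to zero, with the nonzero images distinct. These bases need not agree with those of Step 1. Their vectors form disjoint chains, each occupying an interval of layers.

Call a chain *idle* if it meets neither layer $0$ nor layer $d$. Write $\mathbb R^{n_l}=O_l\oplus S_l$, where $S_l$ is spanned by the basis vectors on idle chains and $O_l$ by the others. Every $W_l$ respects this splitting, and $S_0=S_d=0$.

Among the $n_l$ chains at layer $l$, exactly $\operatorname{rank}A_l$ meet layer $0$, exactly $\operatorname{rank}B_l$ meet layer $d$, and exactly $\operatorname{rank}X$ meet both. Hence $\dim S_l=q_l$.

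The functional $\xi_p$ vanishes on $\ker A_{i_p}$, and $\operatorname{col}A_{i_p}\subseteq O_{i_p}$. So there is a functional $\alpha_p$ on $\mathbb R^{n_{i_p}}$ that vanishes on $S_{i_p}$ and satisfies $\alpha_pA_{i_p}=\xi_p$. Since $B_{j_p}$ vanishes on $S_{j_p}$, there is also $\beta_p\in O_{j_p}$ with $B_{j_p}\beta_p=y_p$.

**Step 3: routes.** For $l=1,\dots,d-1$ in turn, assign distinct idle basis vectors $v_{p,l}\in S_l$ to the terms active at $l$. If $p$ was active at $l-1$ and $W_lv_{p,l-1}\ne0$, set $v_{p,l}=W_lv_{p,l-1}$. These vectors are distinct. Give the other active terms distinct unassigned vectors, which is possible because $\dim S_l=q_l$.

Say that $p$ *hops at $l$* if it is active at both $l-1$ and $l$ and $W_lv_{p,l-1}=0$. Its number of hops satisfies $h_p\le d-2$. Write $v^*$ for the coordinate functional of a chain basis vector $v$.

**Step 4: the update.** Let $0<\tau<1$ and $t=\tau^{d^2}$. If $j_p=i_p+1$, call $p$ *direct* and add $t\beta_p\alpha_p$ to $W_{j_p}$. For every other $p$, put

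$$
a_p=\tau^{d(d+1-j_p)},\qquad b_p=\tau^{d(j_p-1)-h_p},
$$

and make the following additions:

- add the entry map $a_p\,v_{p,i_p+1}\alpha_p$ to $W_{i_p+1}$;
- add $\tau\,v_{p,l}v_{p,l-1}^*$ to $W_l$ whenever $p$ hops at $l$;
- add the exit map $b_p\,\beta_pv_{p,j_p-1}^*$ to $W_{j_p}$.

For these terms $2\le j_p\le d$, so both exponents are positive. The resulting update $\delta_t$ therefore tends to $0$ with $t$. Note that $a_pb_p\tau^{h_p}=t$.

**Step 5: the product.** Expand $W_d'\cdots W_1'$ according to the splittings $O_l\oplus S_l$. Each summand starts in $O_0$ and ends in $O_d$. It consists of unperturbed steps between the $O$-spaces and some number of *events*. An event is either a direct step $t\beta_p\alpha_p$ or an excursion through the $S$-spaces. An excursion begins with the entry map of some $p$ and ends with the exit map of some $p'$, where $j_{p'}\ge i_p+2$.

The $S$-to-$S$ part of each $W_l'$ sends an idle basis vector to zero, to an idle basis vector, or to $\tau$ times one. So an excursion equals $a_pb_{p'}c_{p'p}\,\beta_{p'}\alpha_p$ with $0\le c_{p'p}\le1$. While $p$ is active, the vector that entered through $p$ is a multiple of $v_{p,l}$. There are three cases.

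- If $p'=p$, then $c_{pp}=\tau^{h_p}$ and the excursion equals $t\beta_p\alpha_p$.
- If $p'\ne p$ and $j_{p'}\le j_p$, both terms are active at layer $j_{p'}-1$. They occupy different basis vectors there, so $c_{p'p}=0$.
- If $j_{p'}>j_p$, then $a_pb_{p'}=t\,\tau^{d(j_{p'}-j_p)-h_{p'}}\le t\tau^2$.

In particular every event is $O(t)$. The summand with no event is $X$. Those with one event add up to

$$
t\sum_pB_{j_p}\beta_p\alpha_pA_{i_p}+O(t\tau^2)=tD+o(t).
$$

The finitely many remaining summands are $O(t^2)$. $\square$

*Proof of Theorem 1(iii).* The range of $J$ consists of the sums $\sum_iB_i\dot W_iA_{i-1}$. We have $P_lB_i=0$ for $i\le l$ and $A_{i-1}Q_l=0$ for $i>l$. So every corner of such a sum vanishes, and $\operatorname{range}J\subseteq\mathcal K$.

If all $q_l=0$, every term in Step 1 is direct. Then $y_p\xi_p=B_{j_p}\beta_p\alpha_pA_{j_p-1}$ lies in $\operatorname{range}J$, which gives equality.

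Finally, let $\mathcal T=\{D:P_XDQ_X=0\}$, which is the set of matrices $XY+ZX$. Taking $\dot W_1=W_1Y$ and $\dot W_d=ZW_d$ shows that $\mathcal T\subseteq\operatorname{range}J$. Suppose the block is full. If $\operatorname{rank}X=\min(n_0,n_d)$, then $\mathcal T$ is the whole space. Otherwise some inner layer has $n_l=\operatorname{rank}X$. At that layer $q_l=0$, $P_l=P_X$ and $Q_l=Q_X$, so $\mathcal K\subseteq\mathcal T$. $\square$

### A.3 The expansion and the slope condition

*Proof of Proposition 1.* Taylor's theorem, applied to each subgroup loss in the coordinates $z$, gives

$$
\Big|\Gamma(\delta)-\langle e,D\rangle-\langle N^\perp,D\rangle-\tfrac12\nabla^2f(z)[D,D]\Big|\le\tfrac M3\|D\|^3 .
$$

Consider a full block with $N_k^\perp\ne0$. Then $P_{X_k}$ and $Q_{X_k}$ are both nonzero, so some inner layer has width $\operatorname{rank}X_k$. Identity (2) at that layer gives

$$
\langle N_k^\perp,D_k\rangle=\langle N_k^\perp,D_kX_k^+\widehat D_k\rangle .
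$$

Replacing $\widehat D_k$ by $D_k$ changes the right side by at most

$$
\|N_k^\perp\|_2\|X_k^+\|_2\|D_k\|\,\|\widehat D_k-D_k\|\le2\nu\,\omega(\delta)\|D_k\|^2 .
$$

Sum over the full blocks. $\square$

The deficient case of the next lemma is [4, Proposition 9]. We include a proof for completeness.

**Lemma 3 (Criticality along the fiber).** *Suppose $N$ is orthogonal to the Jacobian range of $\Pi$ at every $\phi'$ in an open neighborhood of $\phi$ with $\Pi(\phi')=z$. Then $e=0$.*

*Proof.* Taking $\phi'=\phi$ shows that the $u$-component of $N$ vanishes. By Theorem 1(iii), it also gives $N_k=N_k^\perp$ on full blocks.

Fix a deficient block and write $N$ for its component. By hypothesis, $B_l^\top NA_{l-1}^\top=0$ for $1\le l\le d$ at every nearby factorization of $X$. Let $l$ be least with $\operatorname{rank}A_l=\operatorname{rank}X$. Then $l\ge1$, since $n_0>\operatorname{rank}X$.

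For $l\le i<d$ we have $\operatorname{rank}A_i=\operatorname{rank}X<n_i$, so there is a unit vector $v_i\perp\operatorname{col}A_i$. Let $v_d\in\mathbb R^{n_d}$ be arbitrary. Replace $W_{i+1}$ by $W_{i+1}+\tau v_{i+1}v_i^\top$ for $l\le i<d$. This changes no $A_i$, and in particular it preserves $X=A_d$.

The vector $B_l'v_l$ is a polynomial in $\tau$ whose coefficient of $\tau^{d-l}$ is $v_d$; this also holds when $l=d$. Since $(B_l'v_l)^\top NA_{l-1}^\top=0$ for all small $\tau$, and $v_d$ is arbitrary,

$$
NA_{l-1}^\top=0. \tag{3}
$$

If $l=1$, this says $N=0$.

If $l\ge2$, choose $x\in\ker A_l\setminus\ker A_{l-1}$ and any $w\in\mathbb R^{n_0}$. In the original factorization, replace $W_1$ by $W_1(I+\tau xw^\top)$. For small $\tau\ne0$, this preserves $X$ and the rank of every $A_i$, and it stays in the open neighborhood. So (3) also holds at the new point:

$$
N(I+\tau wx^\top)A_{l-1}^\top=0 .
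$$

Subtracting (3) gives $Nw\,(A_{l-1}x)^\top=0$. Hence $Nw=0$ for every $w$. $\square$

### A.4 The criterion and its consequences

*Proof of Theorem 2.* The map $\Pi$ is a nonconstant polynomial, so arbitrarily small updates have $D\ne0$. Theorem 1(i) then shows that $\mathcal K\ne\{0\}$, so $\mu_\pm$ are well defined.

(i) If $D=0$, then $\Gamma(\delta)=0$ and there is nothing to prove. Otherwise put $w=D/\|D\|$. Since $\mathcal K$ is a closed union of lines, Theorem 1(i) gives a unit vector $v\in\mathcal K$ with $\sin\angle(w,v)\le2\omega(\delta)$. Therefore

$$
|\mathcal C(w)-\mathcal C(v)|\le\|\mathcal C\|_2\|w-v\|\,\|w+v\|=2\|\mathcal C\|_2\sin\angle(w,v)\le4\|\mathcal C\|_2\,\omega(\delta).
$$

Combine this with $\mu_-\le\mathcal C(v)\le\mu_+$ and Proposition 1.

(ii) Since $\mu_-\le\Lambda$, we have $\omega(\delta)\le\frac1{16}$, so (i) applies. The hypotheses give $E\le\mu_-/8+\mu_-/8$, which proves the first inequality. Completing the square proves the second.

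(iii) Suppose $e=0$. Since $E\to0$ as $\delta\to0$, part (i) places both limits in $[\mu_-,\mu_+]$. For a unit vector $v\in\mathcal K$, take the updates $\delta_t$ of Theorem 1(ii). By Proposition 1, $2\Gamma(\delta_t)/\|D(\delta_t)\|^2\to\mathcal C(v)$. So both endpoints are attained.

Now let $e$ be arbitrary, and suppose the lower limit is not $-\infty$. Then for some $K$, the function

$$
\phi'\mapsto f(\Pi(\phi'))-f(z)+K\|\Pi(\phi')-z\|^2
$$

is nonnegative on an open neighborhood of $\phi$. It vanishes wherever $\Pi(\phi')=z$, so its gradient vanishes at those points. This is the hypothesis of Lemma 3, and hence $e=0$. The same argument applied to $-f$ handles the upper limit.

A forced increase holds exactly when the lower limit is positive, so (iii) proves the criterion. $\square$

*Proof of Corollary 1.* By the chain rule, $g_a=g_b$ means $N\perp\operatorname{range}J$. If $e=0$, Proposition 1 gives $\Gamma(t\delta)=\frac{t^2}2\mathcal C(J\delta)+o(t^2)$. In that case

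$$
g_a=g_b\qquad\text{and}\qquad\delta^\top C_{ab}\delta=\mathcal C(J\delta). \tag{4}
$$

(i) This follows from Theorem 2, identity (4) and $\operatorname{range}J\subseteq\mathcal K$.

(ii) Necessity follows from (i) and $e=0$. Conversely, by Theorem 1(iii), $g_a=g_b$ makes $e$ vanish on $u$ and on the full blocks. The additional hypothesis makes it vanish on the deficient blocks. Theorem 1(iii) also gives $\mathcal K=\operatorname{range}J=J\mathcal H_\phi$. So (H) and (4) give $\mu_->0$.

(iii) On a block with surjective Jacobian, the cone equals the Jacobian range, and $g_a=g_b$ forces $N_k=0$. The argument for (ii) then applies.

Conversely, suppose a deficient block has a non-surjective Jacobian. Choose $N_0\ne0$ supported on that block and orthogonal to $\operatorname{range}J$. Let

$$
f(z+D)=\tfrac12\|D\|^2+\tau\langle N_0,D\rangle .
$$

Then $g_a=g_b$ and $C_{ab}=J^\top J+O(\tau)$, so (H) holds for small $\tau\neq0$. But $e=\tau N_0\ne0$. By Theorem 2(iii), arbitrarily small updates lower the gap. $\square$

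### A.5 The Fisher certificate

*Proof of Theorem 3.* Let $\varrho_c(x)$ be the model's predicted mean minus the conditional mean of the label in group $c$, with one-hot labels in the softmax case. For both losses, the chain rule in the coordinates $z$ gives

$$
\nabla L_c[D]=\mathbb E_c\langle\varrho_c,\nabla h[D]\rangle,\qquad
\nabla^2L_c[D,D]=F_c[D,D]+\mathbb E_c\langle\varrho_c,\nabla^2h[D,D]\rangle .
$$

For Gaussian regression, $\mathbb E_c\|\varrho_c\|^2=2\epsilon_c$. For cross-entropy, $\epsilon_c$ is the expected Kullback–Leibler divergence of the true conditional law from the predicted one. Pinsker's inequality then gives $\mathbb E_c\|\varrho_c\|^2\le\mathbb E_c\|\varrho_c\|_1^2\le2\epsilon_c$.

By Cauchy–Schwarz, $\|N\|\le s$ and

$$
\big|\nabla^2f(z)[D,D]-(F_a-F_b)[D,D]\big|\le\sum_c\kappa_c\sqrt{2\epsilon_c}\,\|D\|^2 .
$$

Both $e$ and $N^\perp$ are orthogonal projections of $N$. Hence $\|e\|\le s$ and $\nu\le\chi s$. The correction term in $\mathcal C(D)$ has absolute value at most $2\nu\|D\|^2$, so

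$$
\big|\mathcal C(D)-(F_a-F_b)[D,D]\big|\le\eta\|D\|^2 .
$$

Minimizing over the unit vectors of $\mathcal K$ gives $|\mu_--\gamma|\le\eta$. The bound on $\Gamma(\delta)$ now follows from Theorem 2(ii). If both excess risks vanish, then $e=0$ and $\mu_-=\gamma$, and Theorem 2 gives the last claim. $\square$
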